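\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Core-Selecting Auctions with Public Budgets\\ and a Characterization of Scaled Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bidders with budgets, the standard efficiency requirement on an auction is Pareto optimality. Goel, Mirrokni and Paes Leme showed that it is compatible with truthfulness and individual rationality when budgets are public, values are linear, and a divisible good is sold under polymatroid constraints. Pareto optimality, however, allows outcomes in which the seller would rather dismiss some bidders and deal directly with the rest.

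We strengthen their theorem, in the same model, from Pareto optimality to the \emph{core}. With a continuous price clock, the polyhedral clinching auction produces an outcome that no coalition of bidders and the seller can block. This holds for every polymatroid, all budgets and all positive real values. The auction is also weakly group strategyproof.

We also prove a converse. If a packing polytope is not a scaled polymatroid, then its coordinates can be shared among finitely many bidders with quantity caps and public budgets so that no deterministic auction with nonnegative payments is truthful, individually rational and Pareto optimal. In sponsored search, a single keyword-dependent quality factor $1+\eta$ can cause this impossibility, for any $\eta>0$.
\end{abstract}

\section{Introduction}

When bidders can pay any amount, the VCG mechanism is truthful and efficient. If the bidders are substitutes, as they are under polymatroid constraints, it has a further property: its outcome lies in the core \cite{AM02,BO02}. No group of bidders can then make the seller an offer that they and the seller all prefer. This matters in markets such as advertising, where sellers are free to sign contracts outside the auction. These are also markets in which bidders have budgets, and VCG payments may exceed those budgets.

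Work on auctions with budgets has concentrated on Pareto optimality. Dobzinski, Lavi and Nisan \cite{DLN12} attained it for identical items and public budgets by adapting the clinching auction of Ausubel \cite{Aus04}. Goel, Mirrokni and Paes Leme \cite{GMP12} attained it for all polymatroids and their coordinatewise scalings, and exhibited a two-dimensional polytope for which it is unattainable.

Their theorem raises two questions. The first is whether the conclusion can be strengthened. Pareto optimality only considers changes to which everybody agrees. For instance, it is Pareto optimal to give the whole supply for free to the bidder with the highest value, whatever the others would pay. The second is how far the hypothesis can be weakened, since one counterexample says little about polytopes that are close to polymatroids.

\medskip\noindent\textbf{Our Results and Techniques.}
Throughout, the good is divisible, values are linear and private, budgets are public, and auctions are deterministic and never pay the bidders.

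Our first result (Theorem~\ref{thm:core}) is that every scaled polymatroid has a truthful, individually rational auction that respects budgets and always selects an outcome in the core. Pareto optimality is the core constraint of the grand coalition, and we obtain the constraints of all other coalitions as well. The auction is the continuous-clock form of the one in \cite{GMP12}. It is weakly group strategyproof, and it needs no price increment, whereas the increment in \cite{GMP12} must be smaller than every gap between distinct values.

The proof follows one number for each bidder: what she has clinched plus what she can still afford. This number decreases during the auction. When she leaves, it equals the largest quantity for which she could be charged full marginal value without losing utility. Her demand in any blocking coalition is therefore bounded by her demand at every earlier price. This gives one submodular inequality for each price, and the integral of these inequalities is the core constraint.

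Our second result (Theorem~\ref{thm:impossible}) is a converse. We view the coordinates of a packing polytope $Q$ as products. A \emph{market over $Q$} has finitely many bidders, each of whom wants one product, possibly up to a public cap. If $Q$ is a scaled polymatroid, so is every market over it. We prove that every other $Q$ has a market in which, for some budgets, truthfulness, individual rationality and Pareto optimality are incompatible. Hence either all markets over $Q$ have core-selecting truthful auctions, or some market fails even the original requirements (Corollary~\ref{cor:char}). The converse lets us choose the bidders. We make no claim about the particular market with one uncapped bidder per coordinate.

To prove it, we use the geometry of $Q$ to build a supply curve with two steps whose prices both rise with the bid of one bidder. We then add budgeted buyers who together buy \emph{more} when these prices rise. So that bidder receives less by bidding more, which contradicts truthfulness.

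\medskip\noindent\textbf{Applications to Sponsored Search.}
The feasible click allocations for many keywords and slots form a scaled polymatroid if each advertiser has the same quality factor on all keywords \cite{GMP12}. We thus get a core-selecting truthful auction for that setting. We also show that the assumption on quality factors has no slack. For every $\eta>0$ there is an instance with one slot per keyword, and with all quality factors equal to $1$ except for one equal to $1+\eta$, that has no truthful, individually rational and Pareto optimal auction (Theorem~\ref{thm:quality}). For small $\eta$ it has about $1/\eta$ advertisers.

\medskip\noindent\textbf{Other Related Work.}
The polyhedral clinching auction has been extended to concave limits on payments \cite{GMP14}, two-sided markets \cite{HS22} and indivisible goods \cite{HS23}. The exact efficiency guarantee in each case is Pareto optimality, and we do not treat these extensions here. Approximation guarantees for liquid welfare appear in \cite{DP14,HS23,Sato23}. Continuous clinching has been studied for a single divisible good \cite{BCMX10,GMP13} and for position auctions with a common budget \cite{DHH13}. Zhang et al.\ \cite{ZLS26} recently showed that, for a single divisible good, a bidder cannot gain by splitting her budget among several identities. Weak group strategyproofness is a familiar feature of clock auctions \cite{MS20,GMR17}, and our proof of it is the usual one.

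A separate literature studies the core under budgets. Talman and Yang \cite{TY15}, Yang and Yu \cite{YY22}, and Batziou, Bichler and Fichtl \cite{BBF22} give auctions that reach the core for unit-demand bidders. Bichler and Waldherr \cite{BW22} prove hardness results for combinatorial exchanges. We know of no earlier core guarantee for clinching with budgets, even for a single divisible good.

\medskip\noindent\textbf{Impossibility results.}
Most known impossibilities enlarge the private information of the bidders, to include budgets \cite{DLN12}, sets of desired items \cite{FLSS11}, values for different items \cite{DHS15}, or nonlinear valuations \cite{LM12,GMP12}. The closest to ours is the two-bidder polytope of \cite{GMP12}, where each bidder has one private number and the two slopes of the boundary differ by a factor of four. We use more bidders, and cover every packing polytope that is not a scaled polymatroid. We borrow two ideas. Proving impossibility by first showing that an auction must agree with clinching goes back to \cite{DLN12}. That a higher bid can drain the budget of a rival is the idea behind the example for decreasing marginals in \cite{GMP12}.

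\section{Auctions and Coalitions in Polyhedral Environments}\label{sec:model}

There is a finite set $N$ of players. Player $i$ has a private value $v_i>0$ per unit and a public budget $B_i\in(0,\infty)$. The \emph{environment} is a packing polytope $P\subseteq\R_+^N$, by which we mean a downward closed polytope with nonempty interior. An \emph{outcome} is a pair $(x,p)$ with $x\in P$ and $p\le B$. It gives utility $u_i=v_ix_i-p_i$ to player $i$ and revenue $p(N)$ to the seller, where $z(S)$ denotes $\sum_{i\in S}z_i$. An \emph{auction} maps each profile $v$ to an outcome $(x(v),p(v))$ with $p(v)\ge0$. The three \emph{basic properties} are those of \cite{GMP12}:
\begin{itemize}
\item \emph{Individual rationality:} $u_i(v)\ge0$ for all $i$ and $v$.
\item \emph{Truthfulness:} no player can raise her utility by changing her own report.
\item \emph{Pareto optimality:} no outcome is weakly better than $(x(v),p(v))$ for all players and the seller, and strictly better for one of them. As in \cite{GMP12}, the competing outcome may have negative payments.
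\end{itemize}
We strengthen the last two as follows:
\begin{itemize}
\item \emph{Weak group strategyproofness:} for all $v'\ne v$, some player $i$ with $v_i'\ne v_i$ has $v_ix_i(v')-p_i(v')\le u_i(v)$.
\item \emph{Core selection:} the outcome $(x,p)$ is always individually rational and is not blocked by any $S\subseteq N$. Here $S$ \emph{blocks} if there is an outcome $(x',p')$, zero outside $S$, such that
\begin{equation}\label{eq:block}
v_ix_i'-p_i'\ge u_i\quad(i\in S),\qquad p'(S)\ge p(N),
\end{equation}
with at least one strict inequality.
\end{itemize}
The case $S=N$ is Pareto optimality. A coalition without the seller has no goods, so it cannot improve on an individually rational outcome.

In a truthful auction $x_i$ is nondecreasing in $v_i$ \cite{Mye81}. If the auction is also individually rational, then $0\le u_i\le v_ix_i$, so $u_i\to0$ as $v_i\to0$ and Myerson's identity reads
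\begin{equation}\label{eq:myerson}
u_i(v)=\int_0^{v_i}x_i(s,v_{-i})\,ds.
\end{equation}

The following quantity is used in both of our main proofs. Given an outcome, the \emph{compensated demand} of player $i$ is
\[
\tau_i=(B_i+u_i)/v_i .
\]

\begin{lemma}\label{lem:po}
Every outcome $(x,p)$ has $x\le\tau$. If it is Pareto optimal, then $x$ maximizes $v\cdot x'$ over $\{x'\in P: x'\le\tau\}$.
\end{lemma}
\begin{proof}
The first claim restates $p\le B$. If $x'\in P$ has $x'\le\tau$ and $v\cdot x'>v\cdot x$, charge $p_i'=v_ix_i'-u_i\le B_i$. Utilities stay the same and the revenue increases.
\end{proof}

\subsection{Polymatroids and markets over a polytope}

A monotone submodular function $f$ with $f(\emptyset)=0$ defines the \emph{polymatroid} $\{x\ge0: x(S)\le f(S)\text{ for all }S\}$. A \emph{scaled polymatroid} is the image of a polymatroid under a map $x\mapsto(\gamma_ix_i)_i$ with all $\gamma_i>0$.

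\begin{fact}[{\cite[Chapter 44]{Sch03}}]\label{fact:trunc}
Let $P$ be the polymatroid of $f$ and let $T\in[0,\infty]^N$. Then $\{x\in P:x\le T\}$ is the polymatroid of the monotone submodular function
\[
f_T(S)=\min_{K\subseteq S}\{f(K)+T(S\setminus K)\}=\max\{x(S):x\in P,\ x\le T\}.
\]
\end{fact}

\begin{defn}[market]
Let $Q\subseteq\R_+^r$ be a packing polytope, whose coordinates we call \emph{products}. A \emph{market over $Q$} is a finite set $N$ of players, each with a public product $\kappa(i)\in[r]$ and a public cap $q_i\in(0,\infty]$. Its environment is
\[
\bigl\{x\in\R_+^N:\ x\le q,\ \bigl(x(\kappa^{-1}(k))\bigr)_{k\in[r]}\in Q\bigr\}.
\]
\end{defn}

If $Q$ is the polymatroid of $f$ scaled by $\gamma$, then this environment is a scaled polymatroid too. Indeed, after dividing $x_i$ by $\gamma_{\kappa(i)}$ it is a truncation, as in Fact~\ref{fact:trunc}, of the polymatroid of $S\mapsto f(\kappa(S))$.

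\section{A Core-Selecting Auction for Polymatroids}\label{sec:core}

Fix a polymatroid $P$ defined by $f$. In a clinching auction the price rises, and each player buys at the current price whatever the others can no longer absorb. We describe the state at price $t$ by a vector $T$ of \emph{total demands}. For an active player, $T_i$ is the amount she has clinched plus her remaining budget divided by $t$. For a player who has left, it is her allocation.

\medskip\noindent\textbf{Clinching with a continuous clock.}
The supply that only the players in $R$ can use is $g(R)=f(N)-f(N\setminus R)$. Define
\[
\sigma_T(R)=T(R)-g(R),\qquad d_i(T)=\min_{R\ni i}\sigma_T(R),\qquad \rho_i(T)=T_i-d_i(T).
\]
We call $T$ \emph{covering} if $\sigma_T(R)\ge0$ for all $R$. A covering $T$ satisfies $T\ge0$ and $f_T(N)=f(N)$, and
\begin{equation}\label{eq:rho}
\rho_i(T)=\max_{R\ni i}\{g(R)-T(R\setminus i)\}=f_T(N)-f_T(N\setminus i).
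\end{equation}
This is the clinching formula of \cite{GMP12}, written for cumulative amounts. So $\rho_i$ is the amount clinched and $d_i$ is the remaining demand. Note that $\rho_i$ is nonnegative, is nonincreasing in $T$, and does not depend on $T_i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Continuous Polyhedral Clinching}
\begin{enumerate}
\item Choose $t_0\in(0,\min_iv_i)$ with $t_0f(N)\le\min_iB_i$. For $0<t\le t_0$, let $T_i(t)=g(\{i\})+B_i/t$.
\item Raise the price $t$, letting $T$ follow $t\,T_i'(t)=-d_i(T(t))$ for all $i\in N$.
\item When $t$ reaches $v_i$, player $i$ \emph{exits}: set $x_i=\rho_i(T)$ and $p_i=B_i-v_id_i(T)$, and then reset $T_i$ to $x_i$. Players with equal values exit one at a time, in a fixed order.
\end{enumerate}
\end{minipage}}
\end{center}

We write $\rho_i(t)$ for $\rho_i(T(t))$.

\begin{lemma}\label{lem:run}
The process is well defined and does not depend on the choice of $t_0$. Moreover:
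\begin{enumerate}
\item $T$ is always covering, $T$ is nonincreasing in time, and $\rho$ is nondecreasing in time.
\item Until $i$ exits, $tT_i(t)=B_i+\int_0^t\rho_i(s)\,ds$. After she exits, $T_i=\rho_i=x_i$.
\item The final allocation satisfies $x\in P$ and $x(N)=f(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\le t_0$ we have $\sigma_T(\{i\})=B_i/t$. If $R$ contains $i$ and another player $l$, then $\sigma_T(R)\ge B_i/t+B_l/t-f(N)\ge B_i/t$. So $d_i=B_i/t$, and the vector in Step 1 is covering and solves the equation in Step 2. For $t\ge t_0$ that equation has a right-hand side that is globally Lipschitz in $T$. It therefore has a unique solution between consecutive exits, and the choice of $t_0$ is immaterial.

To see that $T$ stays covering between exits, solve the equation with $d_i^+=\max\{d_i,0\}$ in place of $d_i$. Along this solution $t\frac{d}{dt}\sigma_T(R)\ge-|R|\,\sigma_T(R)^+$, so $\sigma_T(R)$ cannot become negative. Hence $d\ge0$, and this is also the solution of the original equation. The exit of $i$ lowers $\sigma_T(R)$ only for $R\ni i$, and it does so by $d_i\le\sigma_T(R)$. Thus $T$ is always covering. Since $d\ge0$, the vector $T$ never increases and $\rho$ never decreases.

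Before $i$ exits, $T_i$ is continuous, $(tT_i)'=T_i-d_i=\rho_i$, and $tT_i\to B_i$ as $t\to0$. Her exit makes $d_i=0$. It stays zero, because $d_i$ is nonnegative and cannot increase as $T$ decreases. This proves the second claim.

At the end $T=x$ and $d=0$, so every player lies in a set on which $\sigma_x$ vanishes. As $\sigma_x$ is submodular and nonnegative, it vanishes on the union $N$ of these sets. So $x(N)=f(N)$, and $x(S)=f(N)-x(N\setminus S)\le f(N)-g(N\setminus S)=f(S)$ for every $S$.
\end{proof}

Evaluate $T_i$ and $d_i$ just before $i$ exits. Then $u_i=v_i(\rho_i+d_i)-B_i=v_iT_i-B_i$, which gives
\begin{equation}\label{eq:utility}
u_i=\int_0^{v_i}\rho_i(t)\,dt,\qquad\text{and}\qquad \tau_i\le T_i(t)\ \text{ for all }t<v_i .
\end{equation}
For the inequality, note that $\tau_i$ is exactly the value of $T_i$ just before the exit.

\begin{lemma}\label{lem:gsp}
Algorithm 1 has $0\le p\le B$, and it is individually rational and weakly group strategyproof.
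\end{lemma}
\begin{proof}
We have $p\le B$ because $d\ge0$. Since $0\le\rho_i(t)\le x_i$, equation \eqref{eq:utility} gives $0\le u_i\le v_ix_i$, and so $p_i\ge0$.

Consider the runs on the true profile $v$ and on $v'\ne v$. They agree until the first moment at which some player $i$ exits in only one of them. Then $v_i\ne v_i'$, and the price is $s=\min\{v_i,v_i'\}$. Let $\bar\rho$ be the amount she has clinched at that moment, and let $\bar u=\int_0^s\rho_i$.

If $v_i'<v_i$, her true utility under $v'$ is $\bar u+(v_i-s)\bar\rho$. This is at most $u_i(v)$, since $\rho_i\ge\bar\rho$ from then on in the run on $v$. If $v_i'>v_i$, let $\tilde\rho_i$ be her clinched amount in the run on $v'$. Her true utility under $v'$ is
\[
\bar u+\int_s^{v_i'}\bigl(\tilde\rho_i(t)-x_i(v')\bigr)\,dt\le\bar u=u_i(v).\qedhere
\]
\end{proof}

\noindent\textbf{Blocking coalitions.}
The next lemma says that a group of players who stay within their total demands cannot take what the others have clinched. It is the submodularity argument that places VCG in the core \cite{AM02}, applied to quantities at one price.

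\begin{lemma}\label{lem:oneprice}
Let $T$ be covering, let $D\subseteq N$, and let $y\in P$ satisfy $y_i\le T_i$ for $i\in D$. Then
\[
y(D)+\sum_{i\notin D}\rho_i(T)\le f(N).
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:trunc}, $y(D)\le f_T(D)$. Add the players outside $D$ to $D$ one at a time. By submodularity and \eqref{eq:rho}, adding $i$ raises $f_T$ by at least $\rho_i(T)$. The final value is $f_T(N)=f(N)$.
\end{proof}

\begin{lemma}\label{lem:core}
No set of players blocks the outcome of Algorithm 1.
\end{lemma}
\begin{proof}
Let $S$ and $(x',p')$ satisfy \eqref{eq:block}. We show that all inequalities there are tight. Put $y_i=\min\{x_i',\tau_i\}$, so that $y\in P$. For $i\in S$,
\begin{equation}\label{eq:pay}
p_i'\le\min\{v_ix_i'-u_i,\ B_i\}=v_iy_i-u_i .
\end{equation}

Let $t>0$ be a price that is not the value of any player, and let $A_t=\{i:v_i>t\}$. By \eqref{eq:utility}, $y_i\le T_i(t)$ for $i\in A_t$, so Lemma~\ref{lem:oneprice} applies to $D=S\cap A_t$. Players outside $A_t$ have $\rho_i(t)=x_i$, and $f(N)=x(N)$. Therefore
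\begin{equation}\label{eq:level}
y(S\cap A_t)+\sum_{i\in A_t\setminus S}\rho_i(t)\le x(A_t).
\end{equation}
Player $i$ belongs to $A_t$ exactly for $t\in(0,v_i)$. Integrating over $t$ and using \eqref{eq:utility}, we get
\[
\sum_{i\in S}v_iy_i+\sum_{i\notin S}u_i\le\sum_{i\in N}v_ix_i .
\]
Together with \eqref{eq:pay}, this yields
\[
p'(S)\le\sum_{i\in S}(v_iy_i-u_i)\le\sum_{i\in N}(v_ix_i-u_i)=p(N).
\]
So $p'(S)=p(N)$. It follows that \eqref{eq:pay} is tight for all $i\in S$ and that \eqref{eq:level} is tight for almost all $t$.

Take a price $t<t_0$ at which \eqref{eq:level} is tight. There $A_t=N$ and $\rho_i(t)=f(N)-f(N\setminus i)$. By submodularity of $f$,
\[
x'(S)\le f(S)\le f(N)-\sum_{i\notin S}\bigl(f(N)-f(N\setminus i)\bigr)=y(S).
\]
Since $y\le x'$, we conclude that $x_i'=y_i$ on $S$. Tightness of \eqref{eq:pay} now says $v_ix_i'-p_i'=u_i$ for every $i\in S$.
\end{proof}

For a polymatroid scaled by $\gamma$, we proceed as in \cite{GMP12}: run Algorithm 1 on the values $\gamma_iv_i$ and multiply the allocation of $i$ by $\gamma_i$. This change of units preserves all utilities and payments. The lemmas above give our first main result.

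\begin{theorem}\label{thm:core}
For every scaled polymatroid and all public budgets, there is an auction, defined on all positive real values, that is individually rational, weakly group strategyproof and core-selecting. In particular, it has the three basic properties.
\end{theorem}

\noindent\textbf{The role of the continuous clock:}
With the staggered discrete clocks of \cite{GMP12}, the winner of a single item may pay slightly less than the value of the loser, who then blocks. So the exact statement is about the continuous process. Each evaluation of $d_i$ is one submodular minimization. We do not study the complexity of integrating the process.

\section{Sponsored Search and other applications}\label{sec:apps}

Theorem~\ref{thm:core} applies to all the divisible-good environments shown to be polymatroids in \cite{GMP12}, including multi-unit auctions, matching markets and video on demand.

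The core also gives quantitative guarantees that Pareto optimality does not. The \emph{liquid welfare} of an allocation is $\mathrm{LW}(x)=\sum_i\min\{v_ix_i,B_i\}$. Clinching auctions are known to attain half of its optimum \cite{DP14,HS23,Sato23}, by arguments that follow their execution. The bound is in fact a consequence of core selection.

\begin{corollary}
If $(x,p)$ is the outcome of a core-selecting auction and $x^*\in P$, then $\mathrm{LW}(x^*)\le2\,\mathrm{LW}(x)$.
\end{corollary}
\begin{proof}
Let $S=\{i:v_ix_i<B_i\}$. Offer $x_i^*$ to each $i\in S$ for the payment $p_i'=\min\{v_ix_i^*,B_i\}-u_i\le B_i$. No member of $S$ loses, so $p'(S)\le p(N)$. That is,
\[
\sum_{i\in S}\min\{v_ix_i^*,B_i\}\le\sum_{i\in S}v_ix_i+p(N\setminus S)\le\mathrm{LW}(x).
\]
The other players contribute at most $B(N\setminus S)\le\mathrm{LW}(x)$ to $\mathrm{LW}(x^*)$.
\end{proof}

\subsection{Quality factors}

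In the AdWords model of \cite{GMP12}, each advertiser is interested in a public set of keywords. The slots of a keyword are assigned, possibly at random, to distinct interested advertisers. Advertiser $i$ in slot $s$ of keyword $k$ gets $\gamma_i^k\alpha_s^k$ clicks, where $\alpha_s^k$ is the base number of clicks of the slot and $\gamma_i^k$ is a public quality factor. An allocation is feasible if it is dominated by the expected clicks of some such assignment.

If $\gamma_i^k$ does not depend on $k$, the environment is a scaled polymatroid \cite{GMP12}. Theorem~\ref{thm:core} then gives an auction after which no set of advertisers can profitably buy out the inventory. An arbitrarily small dependence on $k$ can rule out even the basic properties.

\begin{theorem}\label{thm:quality}
Let $\eta>0$ and $n=\lfloor1/\ln(1+\eta)\rfloor+3$. There is an AdWords instance with $n$ advertisers, $n$ single-slot keywords and public budgets, in which one quality factor equals $1+\eta$ and all others equal $1$, such that no auction has the three basic properties.
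\end{theorem}

The proof is in Section~\ref{sec:quality}.

\section{Limitations beyond scaled polymatroids}\label{sec:limits}

\begin{theorem}[Impossibility]\label{thm:impossible}
Let $Q$ be a packing polytope that is not a scaled polymatroid. There are a market over $Q$ and public budgets for which no auction has the three basic properties.
\end{theorem}

Combining this with Theorem~\ref{thm:core}, we get:

\begin{corollary}\label{cor:char}
For a packing polytope $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ is a scaled polymatroid.
\item Every market over $Q$, with any public budgets, has an auction with the three basic properties.
\item Every market over $Q$, with any public budgets, has a weakly group strategyproof, core-selecting auction.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:impossible} has a geometric part and an economic part, which are linked by the following notion.

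\begin{defn}[two-step background]\label{def:twostep}
A \emph{background} for product $k$ is a market over $Q$ in which one player $j$ has a variable value $\theta$ and all other values are fixed. Let $W_\theta(z)$ be the largest total value of the background players when $z$ further units of product $k$ must be set aside. The background is \emph{two-step} if there are $y,L>0$, a nonempty open interval $I\subseteq(0,\infty)$, and affine functions $a,b,c$ of $\theta$ such that:
\begin{enumerate}
\item $0<a<b$ on $I$, and the slopes $a'$ and $b'$ are both positive;
\item for $\theta\in I$ and $0\le z\le y+L$, it is feasible to set aside $z$ units, and
\[
W_\theta(z)=c(\theta)-a(\theta)\min\{z,y\}-b(\theta)(z-y)^+ .
\]
\end{enumerate}
\end{defn}

In words, a newcomer can buy $y$ units at price $a$ and then $L$ units at price $b$, and both purchases displace player $j$.

\subsection{Finding a two-step background}

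Call a face of $Q$ \emph{efficient} if it is the set of maximizers of a weight vector $w>0$, meaning that all coordinates of $w$ are positive. Let $e_k$ be the $k$-th unit vector.

\begin{fact}[Tomizawa; see {\cite[Section 17]{Fuj05}}]\label{fact:edges}
If every edge of a polytope $F\subseteq\R_+^r$ is parallel to some $e_k-e_l$, then $F$ is the set of bases of a polymatroid. That polymatroid is the downward closure of $F$ in $\R_+^r$.
\end{fact}

\begin{lemma}\label{lem:dichotomy}
If $Q$ is not a scaled polymatroid, then at least one of the following holds.
\begin{itemize}
\item[(i)] The direction of some efficient edge has at least three nonzero coordinates.
\item[(ii)] There are $x^0\in Q$ and products $k\ne l$ such that, as $w$ ranges over the positive vectors maximized at $x^0$, the ratio $w_k/w_l$ ranges exactly over an interval $[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2<\infty$.
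\end{itemize}
\end{lemma}
\begin{proof}
Suppose (i) fails. An efficient edge is orthogonal to a positive vector, so its direction has exactly two nonzero coordinates, and they have opposite signs.

Let $x$ be an efficient vertex. Its normal cone has one facet for each edge at $x$. Inside the open positive orthant, this cone is cut out by the facets that meet the orthant, which are those of the efficient edges. Therefore
\[
\Lambda(x)=\{(\ln w_k)_k:\ w>0\text{ is maximized at }x\}
\]
is a polyhedron. It has one defining inequality of the form $\omega_k-\omega_l\le\text{const}$ for each efficient edge at $x$, and this inequality is tight exactly when the whole edge is optimal. A face through $x$ is determined by its edges at $x$. So the nonempty faces of $\Lambda(x)$ correspond, in reverse order of inclusion, to the efficient faces of $Q$ through $x$.

Let $F$ be an inclusion-maximal efficient face, with weight vector $w^F>0$. We claim that some efficient edge has a vertex in $F$ but is not contained in $F$. Suppose not. Any two efficient vertices are joined by a path of efficient edges, as one sees by moving the weights along a generic segment in the positive orthant. Hence $F$ contains all efficient vertices. Then $Q$ and the downward closure of $F$ have the same maximum for every $w>0$, so they are equal. The edges of $F$ are orthogonal to $w^F$, so the map $x\mapsto(w_k^Fx_k)_k$ makes each of them parallel to some $e_k-e_l$. By Fact~\ref{fact:edges}, $Q$ is a scaled polymatroid, a contradiction.

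So some vertex $x$ of $F$ lies in two different maximal efficient faces, and $\Lambda(x)$ has two different minimal faces. Modulo its lineality space, $\Lambda(x)$ is a pointed polyhedron with at least two vertices, so it has a bounded edge. Let $\Gamma$ be the corresponding face of $\Lambda(x)$. Some defining inequality, with left side $\omega_k-\omega_l$, is tight at one end of this edge and not at the other. This difference vanishes on the lineality space, so on $\Gamma$ it ranges over a compact interval of positive length. Let $x^0$ be a point in the relative interior of the efficient face corresponding to $\Gamma$. A vector $w>0$ is maximized at $x^0$ if and only if $\ln w\in\Gamma$. This is (ii).
\end{proof}

\begin{lemma}\label{lem:background}
If $Q$ is not a scaled polymatroid, then some product has a two-step background.
\end{lemma}
\begin{proof}
We compute $W_\theta$ using prices. Suppose a background allocation $\xi$, together with the $z$ units set aside, gives the point $x(z)\in Q$. Suppose also that a price vector $w$ is maximized at $x(z)$, and that each $\xi_i$ maximizes $(v_i-w_{\kappa(i)})\xi_i$ over $[0,q_i]$. Then $\xi$ is optimal, because its total value is
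\begin{equation}\label{eq:cert}
\sum_i(v_i-w_{\kappa(i)})\xi_i+w\cdot x(z)-w_kz
\end{equation}
and the first two terms are as large as possible. If one $w$ works on an interval of $z$, then \eqref{eq:cert} shows that $W_\theta$ has slope $-w_k$ there.

In each case below we choose a point $x^0$ with $x_k^0>0$, a small $y=L<x^0_k$, and a path $x(z)$ with $x(y)=x^0$ and $x_k(z)=x_k^0+z-y$. Product $k$ gets one background player, with cap $x_k^0-y$ and a value $H$ above all prices used. The optimal allocations will not depend on $\theta$, so $c(\theta)=W_\theta(0)$ is affine.

\emph{Case (i).} Let $E$ be the edge, $x^0$ its midpoint, $\delta$ its direction, and $w^0>0$ a vector whose set of maximizers is $E$. Since $w^0\cdot\delta=0$, we can scale $\delta$ and choose distinct products $k,l,h$ with $\delta_k=1$, $\delta_l<0$ and $\delta_h\ne0$. These three coordinates of $x^0$ are positive. Let $x(z)=x^0+(z-y)\delta$, with $y$ small enough that the path stays in $E$.

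Player $j$ is the only player on product $l$, and she is uncapped. Product $h$ has a player with value $w_h^0+\varepsilon$ and cap $x_h^0$, and an uncapped player with value $w_h^0-\varepsilon$. Each product other than $k,l,h$ has one uncapped player, whose value is its weight in $w^0$. Let $w$ agree with $w^0$ except for
\[
w_l=\theta,\qquad w_h=w_h^0\mp\varepsilon\operatorname{sgn}\delta_h,\qquad w_k=w_k^0+|\delta_l|(\theta-w_l^0)\pm\varepsilon|\delta_h| ,
\]
with the upper signs for $z\ge y$ and the lower signs for $z\le y$. Then $w\cdot\delta=0$. If $\varepsilon>0$ and $|\theta-w_l^0|$ are small, $w$ is positive and is still maximized on $E$. The price of $h$ is $w_h^0+\varepsilon$ when $x_h(z)<x_h^0$ and $w_h^0-\varepsilon$ when $x_h(z)>x_h^0$. So, serving the capped player on $h$ first, everybody receives an optimal quantity at these prices. The two values of $w_k$ are the required $a(\theta)<b(\theta)$, and both have slope $|\delta_l|>0$.

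\emph{Case (ii).} We have $x_k^0,x_l^0>0$. Otherwise we could lower the corresponding weight towards zero while keeping $x^0$ optimal, and the ratio would leave $[\alpha_1,\alpha_2]$. Now let $w$ be any vector maximized at $x^0$, of arbitrary signs. As $Q$ is downward closed, $w_k,w_l\ge0$ and the positive part of $w$ is also maximized at $x^0$. Add to this positive part a vanishing multiple of a positive vector maximized at $x^0$. In the limit we get $\alpha_1w_l\le w_k\le\alpha_2w_l$.

The cone of feasible directions at $x^0$ is the polar of the normal cone, so it contains $-e_k+\alpha_1e_l$ and $e_k-\alpha_2e_l$. For small $y$ we may thus take
\[
x(z)=x^0+(z-y)(e_k-\alpha e_l),\qquad\text{with }\alpha=\alpha_1\text{ for }z\le y\text{ and }\alpha=\alpha_2\text{ for }z\ge y .
\]
Player $j$ is the only player on product $l$. She is uncapped, and $I=(1,2)$. Each product $h\ne k,l$ with $x_h^0>0$ has one player, with value $H$ and cap $x_h^0$. For each of $\alpha_1,\alpha_2$, fix a positive vector maximized at $x^0$ that attains this ratio, and scale it so that $w_l=\theta$. It is orthogonal to the corresponding half of the path, and hence is maximized along that half. These prices give $a(\theta)=\alpha_1\theta$ and $b(\theta)=\alpha_2\theta$.
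\end{proof}

\subsection{Proof of the Impossibility Theorem}\label{sec:proof}

By Lemma~\ref{lem:background}, we may fix a two-step background for a product $k$. We add a set $K=\{0,1,\dots,m\}$ of players on this product: a \emph{leader} $0$ and $m$ identical small \emph{followers}. When $\theta$ rises, the leader spends more on the first step and competes less with the followers. Each follower then saves money, and for large $m$ their savings outweigh the loss of the leader.

Fix $\theta_0\in I$, and write $a_0=a(\theta_0)$ and $b_0=b(\theta_0)$. Take any integer $m>1/\ln(b_0/a_0)$, and choose $\lambda$ and $s_0$ with
\[
m\lambda>1,\qquad a_0<s_0<s_0e^{\lambda}<b_0 .
\]
Let $q>0$ be small and put $y_0=y-mq$. The caps and budgets are
\[
q_0=y_0+L,\quad B_0=a_0y_0+s_0q,\qquad\qquad q_i=q,\quad B_i=(1+\lambda)s_0q\quad(1\le i\le m).
\]
The cap of the leader serves only to ensure that $x(K)\le y+L$. For $\theta$ near $\theta_0$, define
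\[
\beta=B_0-a\,y_0,\qquad s=\frac{\beta}{q},\qquad s^*=s\,e^{B_1/\beta-1},\qquad Z=\frac{\beta}{b}\Bigl(\frac{s^*}{b}\Bigr)^m .
\]
At $\theta_0$ we have $\beta=s_0q$, $s=s_0$ and $s^*=s_0e^\lambda$. Hence, for small $q$, the inequalities
\begin{equation}\label{eq:regime}
y_0>0,\qquad a<s<s^*<b,\qquad \beta/a<L
\end{equation}
hold at $\theta_0$. Up to an additive constant, $\ln Z=(m+1)\ln\beta+mB_1/\beta-(m+1)\ln b$. Since $\beta'=-a'y_0$,
\[
(\ln Z)'(\theta_0)=(m\lambda-1)\frac{a'y_0}{s_0q}-(m+1)\frac{b'}{b_0},
\]
which is positive for small $q$. Fix such a $q$. Then fix $\theta_1>\theta_0$ in $I$, close enough that \eqref{eq:regime} holds at $\theta_1$ and
\begin{equation}\label{eq:Zup}
Z(\theta_1)>Z(\theta_0).
\end{equation}
Finally, give each background player a budget that exceeds her value ($\theta_1$ for player $j$) times the largest coordinate of any point of $Q$.

Suppose that this market has an auction with the three basic properties. Fix $\theta\in\{\theta_0,\theta_1\}$ and the other background values. We compare the auction with a \emph{reference auction}, which is Algorithm 1 for a single product with supply $y+L$. Its players are those of $K$, with the same caps and budgets, and two dummies. The low dummy has value $a$ and no cap. The high dummy has value $b$ and cap $L$. Each dummy has budget $b(y+L)$. Call a profile $v_K$ \emph{generic} if its entries are different from each other and from $a$ and $b$.

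\begin{fact}\label{fact:unique}
At every generic $v_K$, the two auctions give the same allocation to the players in $K$.
\end{fact}
\begin{proof}
Apply Lemma~\ref{lem:po} to the supposed auction. Background players have $\tau_i\ge B_i/v_i$, so their bounds $\tau_i$ are redundant. Thus the background allocation attains $W_\theta(x(K))$, and $x_K$ maximizes
\[
\sum_{i\in K}v_ix_i-a\min\{x(K),y\}-b\,(x(K)-y)^+
\]
subject to $x(K)\le y+L$ and $0\le x_i\le\bar\tau_i:=\min\{q_i,\tau_i\}$. The same holds in the reference auction, since setting units aside costs the dummies $a$ each for the first $y$ and $b$ each for the next $L$. At a generic profile the maximizer is unique and is found greedily:
\begin{equation}\label{eq:greedy}
x_i=\min\Bigl\{\bar\tau_i,\ \Bigl(Y(v_i)-\sum_{l\in K:\,v_l>v_i}\bar\tau_l\Bigr)^{+}\Bigr\},
\end{equation}
where $Y(t)$ equals $0$ for $t<a$, $y$ for $a<t<b$, and $y+L$ for $t>b$.

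Write $x,u$ and $\tilde x,\tilde u$ for the allocations and utilities in the two auctions. Formula \eqref{eq:greedy} is $1$-Lipschitz in each $\bar\tau_l$, and it depends on $\bar\tau_l$ only if $v_l>a$. Since $\tau_l=(B_l+u_l)/v_l$, at generic profiles
\[
|x_i-\tilde x_i|\le\frac1a\sum_{l\in K}|u_l-\tilde u_l| .
\]
We finish with a Gr\"onwall estimate. Fix $V>0$, let $\mu=2(m+1)/a$, and let $\Delta<\infty$ be the supremum of $e^{-\mu v(K)}|u_i-\tilde u_i|$ over $i\in K$ and generic $v_K\in(0,V]^K$. A generic profile stays generic when $v_i$ is replaced by $t$, for all but finitely many $t$. So \eqref{eq:myerson} gives
\[
|u_i-\tilde u_i|\le\frac{(m+1)\Delta}{a}\int_0^{v_i}e^{\mu(t+v(K\setminus i))}\,dt\le\frac{\Delta}{2}\,e^{\mu v(K)} .
\]
Hence $\Delta=0$. The utilities agree, and by \eqref{eq:greedy} so do the allocations.
\end{proof}

\begin{fact}\label{fact:total}
If $v_i>b$ for all $i\in K$, the reference auction gives the players in $K$ a total of $y+Z$.
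\end{fact}
\begin{proof}
In the reference environment, \eqref{eq:rho} becomes
\[
\rho_i=\Bigl(y+L-\sum_{l\ne i}\min\{q_l,T_l\}\Bigr)^+ .
\]
A dummy who has not exited has total demand at least $y+L$. So nobody in $K$ clinches before price $a$, and by Lemma~\ref{lem:run}, $T_i(a)=B_i/a$ for $i\in K$. By \eqref{eq:regime}, $T_0(a)=y_0+\beta/a<y_0+L$, so the cap of the leader is irrelevant from then on. Also, $s^*>s$ means $B_1>\beta=sq$, and so $T_1(a)>q$. Hence the low dummy exits with nothing.

Now let $a<t<b$. By symmetry all followers have total demand $T_1$, and
\[
\rho_0=\bigl(y-m\min\{q,T_1\}\bigr)^+,\qquad \rho_1=\bigl(y-T_0-(m-1)\min\{q,T_1\}\bigr)^+ .
\]
As long as $T_1\ge q$, we have $\rho_0=y_0$. Lemma~\ref{lem:run} then gives $T_0=y_0+\beta/t$, and so $\rho_1=(q-\beta/t)^+$. For $t\le s$ this gives $T_1=B_1/t>q$. For $t\ge s$ it gives
\[
t\,(T_1-q)=B_1-\beta-\beta\ln(t/s).
\]
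Thus $T_1$ first reaches $q$ at $t=s^*$.

For $s^*\le t<b$, monotonicity gives $T_1\le q$ and $\rho_0,\rho_1>0$. So all $m+1$ players of $K$ have the same remaining demand $T_i-\rho_i=D$, where $D=T_0+mT_1-y$. Therefore $tD'=-(m+1)D$. Since $D(s^*)=\beta/s^*$, we obtain
\[
D(b)=\frac{\beta}{s^*}\Bigl(\frac{s^*}{b}\Bigr)^{m+1}=Z<L .
\]
The high dummy exits with $L-Z$. The entire supply is sold, so $K$ receives $y+Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Give the players in $K$ distinct values above $b(\theta_1)$, and let $\theta\in\{\theta_0,\theta_1\}$. By Facts~\ref{fact:unique} and~\ref{fact:total}, they receive $z=y+Z(\theta)$ in total, and the background allocation attains $W_\theta(z)$. That allocation remains feasible if the value of $j$ changes, so
\[
W_{\tilde\theta}(z)\ge W_\theta(z)+(\tilde\theta-\theta)\,x_j\qquad\text{for all }\tilde\theta\in I .
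\]
For this fixed $z$, the left side is affine in $\tilde\theta$, and $I$ is open. So $x_j$ equals its slope:
\[
x_j=c'-a'y-b'Z(\theta).
\]
By \eqref{eq:Zup} and $b'>0$, player $j$ receives strictly less when she reports $\theta_1$ than when she reports $\theta_0<\theta_1$, all other reports being the same. This contradicts truthfulness.
\end{proof}

\subsection{Sponsored search with one perturbed quality factor}\label{sec:quality}

In sponsored search the caps of the followers can be produced by the keywords themselves.

\begin{proof}[Proof of Theorem~\ref{thm:quality}]
Let $Q=\{(z,x_j)\ge0:\ z\le2,\ x_j\le\psi(z)\}$, where
\[
\psi(z)=2+\eta-\min\{z,1\}-(1+\eta)(z-1)^+ .
\]
A single uncapped player $j$ on the second product has $W_\theta=\theta\psi$. She is therefore a two-step background for the first product, with $y=L=1$, $a=\theta$ and $b=(1+\eta)\theta$. Apply Section~\ref{sec:proof} with $m=n-2>1/\ln(1+\eta)$. Here $Q$ itself enforces $x(K)\le y+L$, so the argument is unchanged if the leader is uncapped. Thus, for suitable $q$ and budgets, no auction has the basic properties in the environment
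\begin{equation}\label{eq:adwords}
\{x\ge0:\ x_i\le q\ (1\le i\le m),\quad x(K)\le2,\quad x_j\le\psi(x(K))\}.
\end{equation}

To realize this environment, take $m$ keywords with $q$ base clicks each, one keyword with $1-mq$ base clicks, and one special keyword with $1$ base click. Follower $i$ is interested only in the $i$-th keyword. The leader and $j$ are interested in all keywords. The quality factor of $j$ on the special keyword is $1+\eta$, and all other quality factors are $1$.

If $K$ receives $z$ clicks, then $j$ can receive at most $(2-z)+\eta\min\{1,2-z\}=\psi(z)$. So every feasible allocation lies in \eqref{eq:adwords}. Conversely, take a point of \eqref{eq:adwords}. Serve each follower from her own keyword. Serve the leader from what is left of the ordinary keywords, and only then from the special one. The remainder gives $\psi(x(K))$ clicks to $j$.
\end{proof}

\end{document}
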